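# Relations Between Conditional Entropy and Expectation of $\ell_\alpha$-Norm with a Quantum Memory of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Iwata showed that the least expectation of the $\ell_\alpha$-norm at a fixed conditional Shannon entropy is a polygon with corners at $\ln 1,\ln 2,\ln 3,\dots$. We ask what becomes of this polygon when the side information also includes a $d$-dimensional quantum memory. We use the Petz–Arimoto extension of the norm, any order $\alpha\in(0,1)\cup(1,\infty)$, and finite alphabets of unrestricted size. The boundary meets the dimension-free bound exactly at the points $\ln(m/k)$ with $k\le d$. At a reduced fraction $m/k>1$ it has a corner if $k>d/2$. If $k\le d/2$, the corner is replaced by a singularity of exponent $4/3$, whose coefficient we compute. For $d$ large in terms of $\alpha$, the boundary between neighbouring fractions greater than one is a line segment if and only if both denominators exceed $d/2$. We apply the results to the $E_0$ function of classical-quantum channels under a uniform input distribution.

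## I. Introduction

Sharp inequalities between conditional information measures often reflect the fact that a list has an integer number of entries. The bound of Kovalevsky [1], Tebbe and Dwyer [2], and Feder and Merhav [3] between equivocation and error probability is a polygon whose corners come from uniform distributions. Sakai and Iwata [4] found the same structure for the expectation of the $\ell_\alpha$-norm at every order, as recalled in Theorem 1.

With quantum side information, the general bound is the monotonicity of the conditional Rényi entropy in its order [5]; see [6] for the guessing probability and [7] for equality conditions in the language of coherence. That bound does not involve the size of the quantum memory. To our knowledge, the dependence on the size has not been examined.

In this study we allow arbitrary classical side information together with a memory of dimension $d$. Theorem 2 and Corollary 1 show that the integers are replaced by the Farey fractions of order $d$, and that the polygon through them is correct up to a cubic error. This polygon is nevertheless not the true boundary when $d\ge2$. Theorem 3 gives the local shape at every Farey fraction greater than one. Theorem 4 decides, for large $d$, which edges after the first are exact. Section III-A treats channels, and Section III-B treats one qubit with $\alpha=\frac12$.

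The rationality of scalar sums of projections has been used before to certify dimension in Bell experiments [8], [9]. Our lower bounds rest on a different argument, which counts eigenvalues above a moving threshold.

## II. Preliminaries

### A. States and their information measures

Fix $\alpha\in(0,1)\cup(1,\infty)$ and put $\beta\triangleq\frac1\alpha-1$. A state of a finite random variable $X$ and a memory $B$ of dimension $d$ is a family of positive semidefinite $d\times d$ matrices $\rho_x$ with $\sum_x\operatorname{Tr}\rho_x=1$. With $S(\rho)\triangleq-\operatorname{Tr}\rho\ln\rho$, define
$$
H\triangleq\sum_xS(\rho_x)-S\Big(\sum_x\rho_x\Big),\qquad N_\alpha\triangleq\operatorname{Tr}\Big(\sum_x\rho_x^\alpha\Big)^{1/\alpha}.
$$
If a classical variable $Y$ is also observed, the state depends on $Y$ and both quantities are averaged over $Y$. Then $H=H(X\mid YB)$, and $H_\alpha\triangleq\beta^{-1}\ln N_\alpha$ is the Petz–Arimoto conditional Rényi entropy [5, Lemma 1]. For $d=1$ we have $N_\alpha=\mathbb E[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$.

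For $h\ge0$, define
$$
L_d(h)\triangleq\inf\{N_\alpha: H=h\},
$$
where $X$ and $Y$ range over all finite alphabets and $B$ has dimension $d$. Time sharing through $Y$ shows that $L_d$ is convex. Monotonicity in the order gives $L_d(h)\ge e^{\beta h}$. Hence the least possible gap between the two entropies is
$$
G_d(h)\triangleq\inf\{|H_\alpha-H|:H=h\}=\frac1{|\beta|}\ln\frac{L_d(h)}{e^{\beta h}}.
$$
For $s<t$, let $\ell_{s,t}$ be the affine function that agrees with $e^{\beta h}$ at $h=\ln s$ and $h=\ln t$.

### B. Known results

**Theorem 1** (Sakai and Iwata [4]). *For each integer $m\ge1$, we have $L_1=\ell_{m,m+1}$ on $[\ln m,\ln(m+1)]$.*

We also use two classical facts.

**Fact 1** (Fillmore [10]). *A positive semidefinite matrix with integer trace $m$ and rank at most $m$ is a sum of $m$ rank-one projections.*

Let
$$
\mathcal F_d\triangleq\{m/k:\ m,k\in\mathbb Z,\ 1\le k\le d,\ m\ge k\}.
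$$

**Fact 2** ([11, Ch. III]). *If $s<t$ are neighbours in $\mathcal F_d$ with reduced denominators $k,k'$, then $k+k'>d$ and $t-s=1/(kk')\le1/d$. Each ordered coprime pair with $k,k'\le d<k+k'$ occurs exactly once between consecutive integers.*

## III. Bounds on Conditional Entropy and Expectation of $\ell_\alpha$-Norm

An affine inequality between $H$ and $N_\alpha$ survives averaging, so we prove such inequalities without $Y$. We first derive two lemmas.

List the positive eigenvalues $\lambda_i$ and corresponding orthonormal eigenvectors $\psi_i$ of each $\rho_x$ in one common list. Given an orthonormal basis $(e_j)$ of $B$, put $\pi_{ij}\triangleq|\langle e_j,\psi_i\rangle|^2$, as in the construction of Nussbaum and Szkoła [12]. Note that $\sum_j\pi_{ij}=1$. We call $j$ a *cell* if $q_j\triangleq\sum_i\pi_{ij}\lambda_i$ is positive, and then define
$$
H_j\triangleq\sum_i\frac{\pi_{ij}\lambda_i}{q_j}\ln\frac{q_j}{\lambda_i},\qquad \sigma_j\triangleq q_je^{-H_j}.
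$$
Let $Z_j$ take the value $\ln(\sigma_j/\lambda_i)$ with probability $\pi_{ij}\lambda_i/q_j$, so that $\mathbb EZ_j=0$. Put
$$
\varphi(z)\triangleq e^{(1-\alpha)z}-1-(1-\alpha)z,\qquad V_j\triangleq\mathbb E\varphi(Z_j)\ge0 .
$$

**Lemma 1.** *There is a basis such that, for every affine $\ell$ whose slope has the sign of $\beta$,*
$$
N_\alpha-\ell(H)\ge\sum_jq_j\Big[e^{\beta H_j}(1+V_j)^{1/\alpha}-\ell(H_j)\Big].\tag{1}
$$
*Equality holds in any basis that diagonalizes both $\sum_x\rho_x$ and $\sum_x\rho_x^\alpha$.*

*Proof of Lemma 1.* The diagonal entries of $\sum_x\rho_x$ are the $q_j$. Those of $\sum_x\rho_x^\alpha$ are $N_j^\alpha$, where $N_j=q_je^{\beta H_j}(1+V_j)^{1/\alpha}$.

If $\alpha<1$, diagonalize $\sum_x\rho_x$. Then $H=\sum_jq_jH_j$, and $N_\alpha\ge\sum_jN_j$ because $u^{1/\alpha}$ is convex. If $\alpha>1$, diagonalize $\sum_x\rho_x^\alpha$. Then $N_\alpha=\sum_jN_j$, and $H\ge\sum_jq_jH_j$ because $u\ln u$ is convex. In this case $\ell$ is decreasing. Both cases give (1), with equality if both matrices are diagonal. ∎

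The right-hand side of (1) is a classical expression, except that the multiplicities $\pi_{ij}$ are fractional. The next lemma shows that fractional multiplicities have a cost unless the cells that share them have equal levels $\sigma_j$.

For $\tau\ge1$ and $\ell(h)=\tau^\beta\big(a_0+a_1(h-\ln\tau)\big)$, write
$$
\mathcal D\triangleq\frac{N_\alpha-\ell(H)}{\beta^2\tau^{\beta-1}},\qquad\Psi(T)\triangleq\frac{T\,(T^\beta-\ell(\ln T))}{\beta^2\tau^{\beta-1}}.
$$

**Lemma 2.** *For $\varepsilon\in(0,\frac14)$ there are $r,c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Suppose that $|a_0-1|+|a_1-\beta|\le r$. Then $|\Psi''-1|\le\varepsilon$ on an interval $J\supset[\tau(1-r),\tau(1+r)]$. Moreover, for every state there are $p\le d$, numbers $T_1,\dots,T_p\in J$, and levels $\sigma_1\ge\dots\ge\sigma_p>\sigma_{p+1}=0$ such that $\tau\sum_j\sigma_j\le1+\varepsilon$ and*
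$$
\mathcal D\ge\sum_{j=1}^p\sigma_j\Psi(T_j)+\tau\sum_{j=1}^p\Big(c+(1-2\varepsilon)\frac\alpha2\,\mathbf 1\{\eta_j\le c\}\Big)w_j\sigma_j\eta_j^2 .\tag{2}
$$
*Here*
$$
\eta_j\triangleq1-\frac{\sigma_{j+1}}{\sigma_j},\qquad A_j\triangleq T_1+\dots+T_j,\qquad w_j\triangleq f_j(1-f_j),
$$
*and $f_j$ is the fractional part of $A_j$.*

Lemma 2 is proved in Appendix A. We will often use $w_j\ge\frac12\operatorname{dist}(A_j,\mathbb Z)$.

**Theorem 2.** *There is $C=C(\alpha)$ such that the following holds for all $d$. If $1\le s<t$ and $(s,t)\cap\mathcal F_d=\emptyset$, then*
$$
L_d(h)\ge\ell_{s,t}(h)-C\,d\,(t-s)^3s^{\beta-3}\qquad(h\ge0).\tag{3}
$$
*If also $s,t\in\mathcal F_d$, then $L_d\le\ell_{s,t}$ on $[\ln s,\ln t]$.*

*Proof of Theorem 2.* Let $m/k\in\mathcal F_d$ with $k\le d$. By Fact 1, there are $m$ rank-one projections $P_x$ on $\mathbb C^k$ with sum $(m/k)I$. The state $\rho_x=P_x/m$ has $H=\ln(m/k)$ and $N_\alpha=(m/k)^\beta$. Time sharing proves the last assertion.

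Put $\Delta=t-s\le1$. We have $\ell_{s,t}(h)-e^{\beta h}\le C\Delta^2s^{\beta-2}$ for all $h$, so (3) is immediate when $\Delta/s$ exceeds a fixed positive constant. Otherwise, apply Lemma 2 with $\tau=s$, $\ell=\ell_{s,t}$ and $\varepsilon=\frac18$. On $J$, the function $\Psi(T)$ equals $(T-s)(T-t)$ times a factor in $[\frac14,1]$.

Let $C_j\triangleq\sum_{i\le j}\Psi(T_i)$. Convexity and summation by parts give
$$
C_j\ge j\,\Psi(A_j/j),\qquad \mathcal D\ge\sum_j\sigma_j\eta_j\,(C_j+c\tau w_j\eta_j).\tag{4}
$$
Suppose that $C_j<0$. Then $sj<A_j<tj$. This interval contains no integer, because $j\le d$. Hence $2w_j\ge\min\{A_j-sj,\ tj-A_j\}$. Since $|C_j|\le(A_j-sj)(tj-A_j)/j$, we get
$$
|C_j|\le\Delta\min\{A_j-sj,\ tj-A_j\}\le2\Delta w_j,\qquad \frac{C_j^2}{w_j}\le2d\Delta^3 .\tag{5}
$$
Minimizing each term of (4) over $\eta_j$ now yields
$$
\mathcal D\ge-\sum_{j:\,C_j<0}\frac{\sigma_jC_j^2}{4c\tau w_j}\ge-\frac{d\Delta^3}{c\tau^2},
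$$
which is (3). ∎

Between neighbours with denominators $k,k'$, the chord rises above $e^{\beta h}$ by an amount of order $(t-s)^2s^{\beta-2}$. By Fact 2, the error in (3) is at most $O(1/\min\{k,k'\})$ times this amount.

**Corollary 1.** *There are $c',C'>0$, depending only on $\alpha$, such that for neighbours $s<t$ in $\mathcal F_d$ and $\tau\in[s,t]$,*
$$
c'\,\frac{\operatorname{dist}(\tau,\mathcal F_d)^2}{\tau^2}\le G_d(\ln\tau)\le C'\,\frac{(\tau-s)(t-\tau)}{\tau^2}.\tag{6}
$$
*In particular, $G_d(h)=0$ if and only if $e^h\in\mathcal F_d$, and $\sup_hG_d(h)=\Theta(d^{-2})$.*

*Proof of Corollary 1.* The upper bound comes from the chord. For the lower bound, let $x=\operatorname{dist}(\tau,\mathcal F_d)\le1/d$ be positive, and apply (3) to $(\tau-\theta x,\tau+\theta x)$ with $0<\theta<1$. At $\ln\tau$, this chord exceeds $\tau^\beta$ by at least a constant times $\theta^2x^2\tau^{\beta-2}$. The error term is $O(\theta^3x^2\tau^{\beta-3})$, so a small fixed $\theta$ proves (6). The last claim follows from Fact 2 and the neighbours $1$ and $1+1/d$. ∎

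**Remark 1.** The sandwiched conditional entropy satisfies $H_\alpha\le\widetilde H_\alpha\le H_{2-1/\alpha}$ for $\alpha\in[\frac12,\infty]$ [5, Corollary 4]. The lower bound in (6) therefore also holds for $|\widetilde H_\alpha-H|$ at these orders, $\alpha\ne1$. This includes the min-entropy, and hence the optimal guessing probability.

One might expect from Theorem 1 that the error term in (3) can be dropped. The next lemma shows that it cannot, by determining the supporting lines near a point of $\mathcal F_d$.

**Lemma 3.** *Let $\tau=m/k>1$ be a reduced fraction with $k\le d$, and put $M\triangleq\lf d/k\rf$. Take $a_0=1$ and $a_1=\beta-\beta^2\delta/\tau$, so that $\Psi(\tau)=0$ and $\Psi'(\tau)=\delta$. If $M=1$, then the infimum of $\mathcal D$ over all states is zero for all sufficiently small $|\delta|$. If $M\ge2$, then as $\delta\to0$,*
$$
\inf\mathcal D=-(1+o(1))\,K\delta^4,\qquad K\triangleq\frac{M^2-1}{96\,\alpha^2\tau^3}.
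$$

Here $\lf d/k\rf$ is the integer part of $d/k$. Lemma 3 is proved in Appendix B.

**Theorem 3.** *Fix $d$ and a reduced fraction $m/k>1$ with $k\le d$. Let $M$ be the integer part of $d/k$. As $x\to0$ from either side:*

- *if $M=1$, then $G_d(\ln\frac mk+x)=\Theta(|x|)$, so $L_d$ has a corner at $\ln\frac mk$;*
- *if $M\ge2$, then $L_d$ is differentiable at $\ln\frac mk$, and*
$$
G_d\Big(\ln\frac mk+x\Big)=(1+o(1))\,\frac32\,|1-\alpha|\left(\frac{3}{\alpha(M^2-1)}\right)^{1/3}|x|^{4/3}.\tag{7}
$$

*Proof of Theorem 3.* With $\tau=m/k$, consider the nonnegative convex function
$$
g(x)\triangleq\frac{L_d(\ln\tau+x)-\tau^\beta(1+\beta x)}{\beta^2\tau^{\beta-1}}.
$$
It vanishes at zero, and $\inf\mathcal D=-g^*(-\delta)$, where $g^*$ is the convex conjugate.

If $M=1$, Lemma 3 gives $g(x)\ge\delta_0|x|$ for some $\delta_0>0$. Convexity gives $g(x)=O(|x|)$.

Let $M\ge2$, so that $g^*(u)=(1+o(1))Ku^4$ as $u\to0$. By convexity, $g^*(u)/|u|$ is bounded below by a positive constant outside any neighbourhood of zero. For small $x$, only that neighbourhood matters in $g(x)=\sup_u\,(ux-g^*(u))$. Therefore
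$$
g(x)=(1+o(1))\,\tfrac34(4K)^{-1/3}|x|^{4/3}.
$$
In both cases $G_d(\ln\tau+x)=(1+o(1))\,|\beta|\,g(x)/\tau$, which completes the proof. ∎

Thus the coefficient in (7) depends on the fraction and on $d$ only through the number $M$ of copies of $\mathbb C^k$ that fit into the memory. We now determine which edges of the polygon survive.

**Theorem 4.** *Let $1<s<t$ be neighbours in $\mathcal F_d$ with reduced denominators $k,k'$.*

1. *If $\min\{k,k'\}\le d/2$, then $L_d<\ell_{s,t}$ throughout $(\ln s,\ln t)$.*
2. *There is $d_0=d_0(\alpha)$ such that, if $d\ge d_0$ and $\min\{k,k'\}>d/2$, then $L_d=\ell_{s,t}$ on $[\ln s,\ln t]$.*

*Proof of Theorem 4.* In the first case, Theorem 3 shows that $L_d$ is tangent to $e^{\beta h}$ at an endpoint, so it differs from the chord. A convex function that differs from its chord lies strictly below it at every interior point.

In the second case, $\Delta=t-s<4/d^2$. We use the notation of the proof of Theorem 2 and show that $\mathcal D\ge0$. All implied constants depend only on $\alpha$.

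We may assume that some $C_j$ is negative. Among such indices, let $i$ maximize $\sigma_iC_i^2/w_i$. Use $\tau\ge1$ in (4), and spend half of the quadratic term on the negative $C_j$. With $C_j^+=\max\{C_j,0\}$, this gives
$$
\mathcal D\ge-\frac{d\,\sigma_iC_i^2}{2cw_i}+\sum_{j\ge i}\sigma_j\eta_j\Big(C_j^++\frac c2w_j\eta_j\Big).
$$
We have $\sum_{j\ge i}\sigma_j\eta_j=\sigma_i$, and the indices with $\eta_j<1/(2d)$ contribute at most half of this sum. It therefore suffices to prove that
$$
\frac{d\,C_i^2}{c\,w_i}\le C_j^++\frac{c\,w_j}{4d}\qquad\text{for all }j\ge i.\tag{8}
$$
By (5), the left-hand side is $O(d^{-4})$. So (8) holds for large $d$ if $w_j\ge d^{-5/2}$. Otherwise there is an integer $z$ with $|A_j-z|\le2w_j<2d^{-5/2}$, and $z/j\notin(s,t)$.

Suppose first that $z/j\notin\{s,t\}$. Then $z-sj$ and $z-tj$ have the same sign and modulus at least $1/d$. By (4), $C_j\ge1/(16d^3)$ for large $d$, and (8) follows.

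Suppose next that $z/j=t$; the case $z/j=s$ is symmetric. Since $j\le d<2k'$, we have $j=k'$. Put $y_l=A_l-tl$. Expanding $\Psi$ at $t$, and using $|\Psi'(t)|\le\Delta$ and the Cauchy–Schwarz inequality, we obtain
$$
C_j\ge-\Delta|y_j|+\frac14\sum_{l\le j}(y_l-y_{l-1})^2\ge-2\Delta w_j+\frac{y_i^2}{4d}.
$$
For large $d$, the right-hand side of (8) is thus at least $y_i^2/(4d)+cw_j/(8d)$. There are three cases.

- If $i=j$, then by (5) the left-hand side is $O(d\Delta^2w_j)=O(w_j/d^3)$.
- If $|y_i|>1/(2d)$, then the right-hand side is at least $1/(16d^3)$.
- If $i<j$ and $|y_i|\le1/(2d)$, then $\operatorname{dist}(ti,\mathbb Z)\ge1/d$ gives $w_i\ge1/(4d)$. By (5), $|C_i|\le\Delta|y_i|$, so the left-hand side is $O(y_i^2/d^2)$.

In each case (8) holds for $d\ge d_0(\alpha)$. The reverse inequality $L_d\le\ell_{s,t}$ is in Theorem 2. ∎

By Fact 2 and the density $6/\pi^2$ of coprime pairs, the exact edges between two consecutive integers have total length
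$$
\sum_{\substack{d/2<k,k'\le d\\ \gcd(k,k')=1}}\frac1{kk'}\ \longrightarrow\ \frac{6(\ln2)^2}{\pi^2}=0.292\ldots\qquad(d\to\infty)
$$
in the variable $e^h$.

### A. Applications for classical-quantum channels

Consider a channel $x\mapsto W_x$ with $n$ inputs, whose output consists of a finite classical variable and a $d$-dimensional quantum system. Under the uniform input distribution, let $I$ be the Holevo information, and define
$$
E_0(\varrho)\triangleq-\ln\operatorname{Tr}\Big(\frac1n\sum_xW_x^{1/(1+\varrho)}\Big)^{1+\varrho}.
$$

**Corollary 2.** *Let $\varrho\in(-1,0)\cup(0,\infty)$ and $\alpha=1/(1+\varrho)$. Let $d\ge d_0(\alpha)$, and let $s<t$ be neighbours in $\mathcal F_d$ with both reduced denominators greater than $d/2$. Then*
$$
e^{-E_0(\varrho)}\ge n^{-\varrho}\,\ell_{s,t}(\ln n-I).
$$
*If $n$ is at least both reduced numerators, equality is attained for every $I\in[\ln(n/t),\ln(n/s)]$.*

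*Proof of Corollary 2.* We have $H=\ln n-I$ and $e^{-E_0(\varrho)}=n^{-\varrho}N_\alpha$. The proof of Theorem 4 gives $N_\alpha\ge\ell_{s,t}(H)$ for every state. For equality, take the time-shared state from the proof of Theorem 2. Shift its labels cyclically by a uniform element of $\mathbb Z_n$ that is revealed in $Y$. This makes $X$ uniform and preserves $H$ and $N_\alpha$. ∎

### B. A special case: $d=2$ and $\alpha=\frac12$

The order $\alpha=\frac12$ corresponds to the cutoff rate. For one qubit, Theorem 3 gives
$$
G_2(\ln m+x)=(1+o(1))\,\tfrac34\,2^{1/3}|x|^{4/3}\qquad(m=2,3,\dots).
$$
So a single qubit removes every interior corner of the polygon in Theorem 1. It also creates new corners at $\ln\frac32,\ln\frac52,\dots$.

## IV. Conclusion

We studied how a quantum memory of dimension $d$ changes the lower bound of [4]. The new boundary is organized by the Farey fractions of order $d$, and its behaviour changes when the denominator crosses $d/2$. We did not compute $d_0(\alpha)$. On the intervals in part 1 of Theorem 4, we have Theorems 2 and 3 but no exact formula. We also leave open whether the first edge, from $1$ to $1+1/d$, is exact.

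## Appendix A: Proof of Lemma 2

Use the basis of Lemma 1. Let $\mathcal D_j$ be the $j$th summand of (1), divided by $\beta^2\tau^{\beta-1}$. We choose small constants $r_1$, $r_2$ and $r$, in this order.

Call a cell *good* if $|H_j-\ln\tau|\le r_2$ and $V_j\le r_2$. Call a pair $(i,j)$ a *core pair* if $j$ is good and $|\ln(\sigma_j/\lambda_i)|\le r_1$. For each cell define
$$
T_j\triangleq\sum_{i\ \rm core}\pi_{ij},\qquad P_j\triangleq\sum_{i\ \rm core}\pi_{ij}\frac{(\lambda_i-\sigma_j)^2}{2\sigma_j},\qquad \Omega_j\triangleq\sum_{i\ \rm not\ core}\pi_{ij}\lambda_i .
$$

*Step 1: one cell.* We claim that, for some $c_1=c_1(\alpha,\varepsilon)>0$,
$$
\mathcal D_j\ge\begin{cases}\sigma_j\Psi(T_j)+\tau\big[(1-\varepsilon)\alpha P_j+c_1\Omega_j\big]&\text{if $j$ is good},\\ \tau c_1\Omega_j&\text{otherwise.}\end{cases}\tag{9}
$$
Dividing $\tau$ and the weights $\pi_{ij}$ by $\tau$ leaves $\sigma_j$ and $Z_j$ unchanged and divides every term of (9) by $\tau^2$. Since this step does not use $\sum_j\pi_{ij}=1$, we may assume here that $\tau=1$.

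Choose $r_1<|\beta|$ so small that $e^{2r_1}\le1+\varepsilon$ and the following hold:

- $|\Psi''-1|\le\varepsilon$ on $J=[e^{-r_1},e^{r_1}]$ whenever $|a_1-\beta|\le r_1$;
- $e^{-z}\varphi(z)\ge(1-\frac\varepsilon3)(1-\alpha)^2(1-e^{-z})^2/2$ for $|z|\le r_1$.

The first condition can be met because $\beta^2\Psi''(T)=\beta(1+\beta)T^{\beta-1}-a_1/T$. For a good cell, the second gives
$$
q_jV_j\ge(1-\tfrac\varepsilon3)(1-\alpha)^2P_j+\min\{\varphi(r_1),\varphi(-r_1)\}\,\Omega_j.\tag{10}
$$

In the rest of this step, implied constants depend on $\alpha$ and $r_1$, and $r\le r_2$. Since $\varphi(z)$ is at least a constant times $\min\{z^2,|z|\}$, we have
$$
e^z\mathbf 1\{|z|\le r_1\}-1-z=O(\varphi(z))\qquad(z\in\mathbb R).
$$
For a good cell, $\mathbb EZ_j=0$ therefore implies
$$
T_j=e^{H_j}\,\mathbb E\big[e^{Z_j}\mathbf 1\{|Z_j|\le r_1\}\big]=e^{H_j}(1+O(V_j)).
$$
Thus $T_j=1+O(r_2)$, which lies in $J$ for small $r_2$. Also $\Psi'=O(r_2)$ between $T_j$ and $e^{H_j}$. It follows that
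$$
\mathcal D_j=\sigma_j\Psi(e^{H_j})+\frac{q_je^{\beta H_j}}{\beta^2}\big[(1+V_j)^{1/\alpha}-1\big]
\ge\sigma_j\Psi(T_j)+(1-O(r_2))\frac{q_jV_j}{\alpha\beta^2}.
$$
Choose $r_2$ so that $1-O(r_2)\ge1-\frac\varepsilon3$. Since $(1-\alpha)^2=\alpha^2\beta^2$, inequality (10) gives the first line of (9).

Finally, choose $r$ small in terms of $r_2$. On $[-r_2,r_2]$, the convex function $e^{\beta h}-\ell(h)$ is within $O(r)$ of $e^{\beta h}-1-\beta h$. It is therefore at least $-O(r)$ on this interval, and at least a positive constant outside it. So the bracket in (1) is bounded below by a positive constant whenever $|H_j|>r_2$ or $V_j>r_2$. Such cells have $\Omega_j=q_j$, which proves the second line of (9).

*Step 2: counting eigenvalues.* Return to general $\tau$, with $J$ scaled by $\tau$. Number the good cells $1,\dots,p$ in decreasing order of $\sigma_j$, and set $\sigma_{p+1}=0$. Since $q_j\ge e^{-r_1}\sigma_jT_j\ge e^{-2r_1}\tau\sigma_j$, we have $\tau\sum_{j\le p}\sigma_j\le1+\varepsilon$. Let $P$ and $\Omega$ be the sums of $P_j$ and $\Omega_j$ over all cells.

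For $\theta\in(\sigma_{j+1},\sigma_j)$, define three sums of the weights $\pi_{il}$:

- $D(\theta)$, over core pairs with $l\le j$ and $\lambda_i\le\theta$;
- $U(\theta)$, over core pairs with $l>j$ and $\lambda_i>\theta$;
- $U'(\theta)$, over all non-core pairs with $\lambda_i>\theta$.

Because $\sum_l\pi_{il}=1$,
$$
A_j-D(\theta)+U(\theta)+U'(\theta)=\#\{i:\lambda_i>\theta\}
$$
is an integer. Hence $D(\theta)\ge f_j$ or $U(\theta)+U'(\theta)\ge1-f_j$. Consequently,
$$
\int_{\sigma_{j+1}}^{\sigma_j}\frac{(\sigma_j-\theta)D+(\theta-\sigma_{j+1})(U+U')}{\sigma_j}\,d\theta
\ge\int_{\sigma_{j+1}}^{\sigma_j}\frac{\min\{f_j(\sigma_j-\theta),(1-f_j)(\theta-\sigma_{j+1})\}}{\sigma_j}\,d\theta
=\frac{w_j\sigma_j\eta_j^2}2 .
$$

Sum this over any set $\mathcal J$ of indices. A core pair $(i,l)$ contributes only for $\theta$ between $\lambda_i$ and $\sigma_l$, with coefficient at most $|\theta-\sigma_l|/\sigma_l$. So the core pairs contribute at most $P$. The other pairs contribute at most $\Omega\max_{j\in\mathcal J}\eta_j$, because $\int_0^\infty U'\,d\theta=\Omega$. For every $c>0$ we obtain
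$$
P+\Omega\ge\frac12\sum_jw_j\sigma_j\eta_j^2,\qquad P+c\,\Omega\ge\frac12\sum_{j:\,\eta_j\le c}w_j\sigma_j\eta_j^2 .\tag{11}
$$
Take $c=\min\{\varepsilon\alpha/2,\ c_1/(\alpha+2)\}$. Then
$$
(1-\varepsilon)\alpha P+c_1\Omega\ge2c(P+\Omega)+(1-2\varepsilon)\alpha(P+c\,\Omega).
$$
Combining this with (1), (9) and (11) proves (2). ∎

## Appendix B: Proof of Lemma 3

We use one elementary identity. For $a,b>0$ and real sequences with $z_0=z_n=0$,
$$
\max_z\Big[b\sum_lz_l-a\sum_{l=1}^n(z_l-z_{l-1})^2\Big]=\frac{b^2(n^3-n)}{48a},\tag{12}
$$
and the maximum is attained at $z_l=b\,l(n-l)/(4a)$.

### The lower bound

Fix $0<\varepsilon<1/(4k)$, and apply Lemma 2 with $|\delta|$ small. Put
$$
\eta_*=\min\{c,\varepsilon/d\},\qquad y_j=A_j-j\tau,\qquad y_0=0,
$$
$$
Q=\sum_j\sigma_j(y_j-y_{j-1})^2,\qquad R=\varepsilon Q+c\tau\sum_jw_j\sigma_j\eta_j^2 .
$$
On $J$ we have $\Psi(T)\ge\delta(T-\tau)+\frac{1-\varepsilon}2(T-\tau)^2$. Summation by parts in (2) gives
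$$
\mathcal D\ge\delta\sum_j\sigma_j\eta_jy_j+\frac{1-3\varepsilon}2Q+(1-2\varepsilon)\frac{\alpha\tau}2\sum_{j:\,\eta_j\le\eta_*}w_j\sigma_j\eta_j^2+R.\tag{13}
$$

The term $R$ will absorb all errors. Implied constants may depend on $\alpha,\tau,d,\varepsilon$, but not on $\delta$ or the state. Since the levels decrease, the Cauchy–Schwarz inequality gives $\sigma_jy_j^2\le dQ=O(R)$. Each index falls into one of three cases.

- (a) If $|y_j|>\varepsilon$, then $\sigma_j(1+|y_j|)=O(R)$.
- (b) If $|y_j|\le\varepsilon$ and $k\nmid j$, then $w_j\ge\varepsilon/2$, so $\sigma_j\eta_j^2=O(R)$.
- (c) If $|y_j|\le\varepsilon$ and $k\mid j$, then $w_j\ge(1-\varepsilon)|y_j|$, so $\sigma_j\eta_j^2|y_j|=O(R)$.

Call $j$ *free* if it is in case (c) and $\eta_j\le\eta_*$. Every other index satisfies $\sigma_j\eta_j|y_j|=O(R)$; in case (b), use $2\eta_j|y_j|\le\eta_j^2+y_j^2$. For the free indices, minimize the first and third terms of (13) over $\eta_j$. This yields
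$$
\mathcal D\ge\frac{1-3\varepsilon}2Q-\mu\sum_{j\ \rm free}\sigma_j|y_j|+(1-O(|\delta|))R,\qquad \mu\triangleq\frac{\delta^2}{2\alpha\tau(1-3\varepsilon)}.\tag{14}
$$

Call $j$ a *cut* if $\eta_j>\eta_*$. The last index is a cut. By (a)–(c), every cut satisfies $\sigma_j|y_j|=O(R)$, and it satisfies $\sigma_j=O(R)$ if $k\nmid j$.

Split the indices into segments $(i,j]$, where $i$ is zero or a cut and $j$ is the next cut. Within a segment, $\sigma_j\le\sigma_l\le\sigma_j/(1-\varepsilon)$.

If $k\nmid i$ or $k\nmid j$, then $\sigma_j=O(R)$. Hence $\sigma_l|y_l|\le\sigma_l(1+y_l^2)=O(R)$ throughout the segment. The segment contributes at least $-O(\delta^2)R$ to the first two terms of (14).

Otherwise $j-i=kn$ with $n\le M$. Subtract from $y$ its linear interpolant between $i$ and $j$. This does not increase the sum of squared increments, and it changes each $\sigma_l|y_l|$ by $O(R)$. Let $z_l$ be the modulus of the resulting sequence at the index $i+kl$. Then the segment contributes at least
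$$
\sigma_j\Big[\frac{1-3\varepsilon}{2k}\sum_{l=1}^n(z_l-z_{l-1})^2-\frac{\mu}{1-\varepsilon}\sum_lz_l\Big]-O(\delta^2)R .
$$

Apply (12), and note that $kn\sigma_j$ is at most the sum of the levels in the segment. Summing over the segments, for small $|\delta|$ we get
$$
\mathcal D\ge-\frac{\mu^2(M^2-1)}{24(1-3\varepsilon)(1-\varepsilon)^2}\sum_j\sigma_j\ge-\frac{1+\varepsilon}{(1-3\varepsilon)^5}\,K\delta^4 .
$$
Since $\varepsilon$ is arbitrary, this is the required lower bound for $M\ge2$. For $M=1$ it says that $\mathcal D\ge0$, and the state in the proof of Theorem 2 attains zero.

### The construction for $M\ge2$

We use $M$ copies of the state for $m/k$, with slightly different weights, and let each copy leak into the next. The overlapping blocks resemble the spectral tetris frames of [13]. Put
$$
\eta=-\frac{\delta}{\alpha\tau},\qquad\lambda_l=1+l\eta,\qquad u_l=\frac{k\delta^2\,l(M-l)}{4\alpha\tau},\qquad T_l=\tau+\frac{u_{l-1}-u_l}k .
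$$
Choose mutually orthogonal diagonal projections $\Pi_1,\dots,\Pi_M$ of rank $k$, and diagonal rank-one projections $E_l\le\Pi_l$. Define
$$
F_l\triangleq T_l\Pi_l-u_{l-1}E_l+u_lE_{l+1}\qquad(1\le l\le M),
$$
where the last term is absent for $l=M$.

For small $|\delta|$, each $F_l$ is positive semidefinite, with trace $m$ and rank at most $k+1\le m$. By Fact 1, it is a sum of rank-one projections $P_{l,1},\dots,P_{l,m}$. Let $X$ range over the pairs $(l,i)$, and set
$$
\rho_{l,i}=\frac{\lambda_lP_{l,i}}{\Lambda},\qquad\Lambda=m\sum_l\lambda_l=kM\tau+O(\delta).
$$

Both $\sum_x\rho_x$ and $\sum_x\rho_x^\alpha$ are diagonal, so (1) is an equality. We compute its terms, divided by $\beta^2\tau^{\beta-1}$, before dividing by $\Lambda$. Each cell of $\Pi_l-E_l$ contributes $\lambda_l\Psi(T_l)$.

The cell $E_l$ carries $\lambda_l$ with multiplicity $T_l-u_{l-1}$ and $\lambda_{l-1}$ with multiplicity $u_{l-1}$. Its variable $Z_j$ has two values that differ by $\eta+O(\delta^2)$, and the rarer one has probability $u_{l-1}/\tau+O(\delta^3)$. Hence
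$$
\sigma_j=\lambda_l+O(\delta^3),\qquad e^{H_j}=\frac{T_l}{\mathbb Ee^{Z_j}}=T_l+O(\delta^4),\qquad V_j=\frac{(1-\alpha)^2u_{l-1}\eta^2}{2\tau}+O(\delta^5).
$$
Within $O(\delta^2)$ of $\tau$ we have $\Psi=O(\delta^3)$ and $\Psi'=O(\delta)$. This cell therefore contributes
$$
\lambda_l\Psi(T_l)+\frac{\alpha\tau}2u_{l-1}\eta^2+O(\delta^5).
$$

Expand $\Psi$ at $\tau$, and use $\sum_l\lambda_l(u_{l-1}-u_l)=\eta\sum_lu_l$. We obtain
$$
\Lambda\mathcal D=\Big(\delta\eta+\frac{\alpha\tau}2\eta^2\Big)\sum_lu_l+\frac1{2k}\sum_l(u_l-u_{l-1})^2+O(\delta^5)
=-\frac{k(M^3-M)}{96\,\alpha^2\tau^2}\,\delta^4+O(\delta^5),
$$
where the last step is (12). Dividing by $\Lambda$ gives $\mathcal D=-K\delta^4+O(\delta^5)$. ∎

## References

[1] V. A. Kovalevsky, "The problem of character recognition from the point of view of mathematical statistics," in *Character Readers and Pattern Recognition*, Spartan, 1968.

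[2] D. L. Tebbe and S. J. Dwyer III, "Uncertainty and the probability of error," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[3] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] Y. Sakai and K. Iwata, "Relations between conditional Shannon entropy and expectation of $\ell_\alpha$-norm," arXiv:1602.04577.

[5] M. Tomamichel, M. Berta, and M. Hayashi, "Relating different quantum generalizations of the conditional Rényi entropy," arXiv:1311.3887.

[6] S. Yang, J. Lee, and H. Jeong, "Entropic lower bound for distinguishability of quantum states," arXiv:1511.02309.

[7] H. Zhu, M. Hayashi, and L. Chen, "Coherence and entanglement measures based on Rényi relative entropies," arXiv:1706.00390.

[8] K. Dykema, V. I. Paulsen, and J. Prakash, "Non-closure of the set of quantum correlations via graphs," *Commun. Math. Phys.*, vol. 365, 2019.

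[9] L. Mančinska, J. Prakash, and C. Schafhauser, "Constant-sized robust self-tests for states and measurements of unbounded dimension," arXiv:2103.01729.

[10] P. A. Fillmore, "On sums of projections," *J. Funct. Anal.*, vol. 4, 1969.

[11] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press.

[12] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[13] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou, "Constructing tight fusion frames," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.
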